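# A Short Proof of the Regret Bound for Online Learning with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with queries, a player with $N$ actions may read $B$ bits of the current loss vector before acting in each of $T$ rounds. Loss values lie in $[0,1]$, have order-preserving $K$-bit codes, and are at least $\delta$ apart when distinct. Let $D=\max\{0,\,NK/2+3K/2-1-B\}$. Chiang and Lu showed that the regret can be kept to $(N\ln N)/\delta$ when $D=0$, and to $\sqrt{8DT\ln N/(NK)}$ when $D>0$ and $T$ is large enough. We give a short, self-contained proof of this theorem, with the same constants and against the same adaptive adversary. Our algorithm stops querying after the first action on which it sees a disagreement, and then acts on a single randomly chosen comparison. One inequality then bounds the loss it saves, whatever the queries return.

## 1 Introduction

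A person who faces the same decision every day can often inspect a few of the options before committing to one. In the standard online learning problem no such inspection is allowed, and the best possible regret with $N$ actions and $T$ rounds is of order $\sqrt{T\ln N}$ (see [2]). Chiang and Lu [4] asked what changes when the player may first query $B$ of the $NK$ bits which describe the loss vector. Their main theorem bounds the regret for every budget $B$. In particular, a little more than half of the bits suffice for a regret which does not depend on $T$.

Other kinds of queries have been studied since. Bhaskara, Gollapudi, Im, Kollias, and Munagala [1] obtained a regret of $O(\ln N)$ from an oracle which compares two actions in each round. Di Gregorio, Gupta, Leonardi, and Russo [5] gave a streamlined analysis of such comparisons: playing the better of two random actions saves at least the variance of the loss, which offsets the second-order term in the regret. They also analyzed a comparison with a uniformly random action. These arguments need the losses to be fixed before the random queries are chosen. In the model of [4], the adversary may set a bit after it is queried, and so can give two sampled actions the same loss. The only earlier proof we know in this model is the original one.

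The algorithm of [4] sorts the actions into six classes according to the query results, and it redistributes probability by one of three rules. Its analysis splits according to whether a strictly better action has been found, and the harder case rests on a further claim. We show that the classes, the separate rules, and this split can all be dropped.

We keep three ideas from [4]:

- Compare the heaviest action of the weighted average algorithm with the others, in order of weight.
- Begin each comparison at the positions where the heaviest action's loss has its less frequent bit.
- Set the loss saved against the second-order term of the regret.

Our simplification comes from two changes. First, we end the queries at the first action found to differ from the heaviest one, and we let that action stand in for all the lighter ones. Second, we use only one comparison, selected by a uniformly random index $i$, and move all the probability of its worse side to its better side. Both sides are at least as heavy as the $i$-th heaviest action, so the analysis never has to ask which side is better. The proof uses no outside result other than two elementary inequalities for the exponential function. We do not revisit the lower bounds of [4].

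Section 2 describes the model and proves a standard bound for the weighted average algorithm. Section 3 illustrates our rule on binary losses, and is not needed later. Section 4 presents the theorem and the algorithm, and Section 5 proves the lemma on which the theorem rests.

## 2 Preliminaries

Let $[N]=\{1,\dots,N\}$, with $N\ge2$, be the set of actions. In round $t\in[T]$, an algorithm $\mathcal A$ plays an action drawn from a distribution $\hat p^t$, and then sees the loss vector $\ell^t\in[0,1]^N$. Its regret is

$$R^T_{\mathcal A}=\sum_{t=1}^T\langle\hat p^t,\ell^t\rangle-L^T_{\min},\qquad\text{where } L^T_{\min}=\min_{i\in[N]}\sum_{t=1}^T\ell^t_i .$$

We use the query model of [4]. Each possible loss value has its own $K$-bit code, and smaller values have smaller codes when read as binary numbers. Distinct values differ by at least $\delta\in(0,1]$. Before playing in round $t$, the algorithm may adaptively read at most $B$ bits of $\ell^t$, where $B\ge0$ is an integer. It knows $B$, $\delta$, and $T$.

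The adversary may set bits as they are queried, but must fix $\ell^t$ before seeing the action. Our queries and distributions will be deterministic functions of what has been observed, and our bounds will hold for every sequence of loss vectors. Thus the adversary's adaptivity needs no further attention.

The weighted average algorithm [7, 6] with learning rate $\eta$ uses the distribution

$$p^t_i=\frac{w^t_i}{W^t},\qquad\text{where } w^t_i=\exp\Big(-\eta\sum_{\tau<t}\ell^\tau_i\Big)\ \text{ and }\ W^t=\sum_{i\in[N]}w^t_i. \tag{2.1}$$

Our algorithms compute $p^t$ but play a modified distribution $\hat p^t$. When discussing a single round, we omit the superscript $t$ and renumber the actions from heaviest to lightest, so that

$$p_1\ge p_2\ge\dots\ge p_N .$$

With this numbering, we write

$$x_i=\ell_i-\ell_1\in[-1,1],\qquad v=\sum_{i\in[N]}p_ix_i^2,\qquad s=\langle p,\ell\rangle-\langle\hat p,\ell\rangle .$$

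We call $s$ the *saving* of the round. The next lemma is the usual second-order bound (see e.g. [3]) with the savings subtracted.

**Lemma 2.1.** *Let $0<\eta\le1$ and let $p^t$ be given by (2.1). Then for any distributions $\hat p^t$ played by $\mathcal A$,*

$$R^T_{\mathcal A}\le\frac{\ln N}{\eta}+\sum_{t=1}^T(\eta v^t-s^t).$$

*Proof.* We have $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $1+z\le e^z$ for all $z$. Hence in round $t$,

$$\frac{W^{t+1}}{W^t}=e^{-\eta\ell_1}\sum_ip_ie^{-\eta x_i}\le e^{-\eta\ell_1}\Big(1-\eta\sum_ip_ix_i+\eta^2v\Big)\le e^{-\eta\langle p,\ell\rangle+\eta^2v}.$$

Multiplying over all rounds, and using $W^1=N$ and $W^{T+1}\ge e^{-\eta L^T_{\min}}$, we get

$$\sum_t\langle p^t,\ell^t\rangle-L^T_{\min}\le\frac{\ln N}{\eta}+\eta\sum_tv^t .$$

Now subtract $\sum_ts^t$ from both sides. $\square$

## 3 A Special Case

Our rule for moving probability is easiest to see when the losses are binary, where it reproves Theorem 3.1 of [4].

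**Theorem 3.1.** *If all losses are $0$ or $1$, each coded by one bit, then one query per round suffices for a regret of at most $N\ln N$.*

*Proof.* In each round, read $\ell_1$. This tells us that $\ell_1\le\ell_i$ for all $i$, or that $\ell_1\ge\ell_i$ for all $i$. Pick $i\in[N]$ uniformly, move all the probability of the worse of the actions $1$ and $i$ to the better one, and play from the resulting distribution. Both actions have probability at least $p_i$, so averaging over $i$ gives

$$s\ge\frac1N\sum_ip_i|x_i|=\frac vN .$$

Now apply Lemma 2.1 with $\eta=1/N$. $\square$

## 4 Main Result

We now prove the main theorem of [4]. The condition on $T$ below is the one which their proof requires under the name "large enough".

**Theorem 4.1.** *Let $D=\max\{0,\,NK/2+3K/2-1-B\}$. In the model of Section 2, there is an algorithm $\mathcal A$ which makes at most $B$ queries per round and has regret*

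$$R^T_{\mathcal A}\le\begin{cases}(N\ln N)/\delta&\text{if }D=0,\\[4pt] \sqrt{8DT\ln N/(NK)}&\text{if }D>0\text{ and }T\ge N^3K\ln N/(2D\delta^2).\end{cases}$$

The new difficulty is that we may be unable to compare action $1$ with every other action. We compare it only with the actions up to some index $m$, and use action $m$ in place of all later ones.

### 4.1 The Algorithm $\mathcal A$.

In each round, $\mathcal A$ computes $p$ by (2.1), numbers the actions as in Section 2, and performs two steps.

> **Step 1.** Read all of $\ell_1$. Choose a bit $b\in\{0,1\}$ which occurs at most $K/2$ times in $\ell_1$, and let $S$ be the possibly empty set of positions where it occurs. For $j=2,\dots,N$ in turn, read $\ell_j$ on $S$. If it disagrees with $\ell_1$ there, read the rest of $\ell_j$ and stop. Also stop whenever the next query would exceed the budget.

Let $m$ be the last action for which the prescribed reading was completed, with $m=1$ if there is none.

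For each $j\le m$, the algorithm now knows a true inequality $\ell_j\ge\ell_1$ or $\ell_j\le\ell_1$. This is clear if $j=1$ or if $\ell_j$ was read in full. Otherwise, $\ell_j$ has the bit $b$ wherever $\ell_1$ does, so $\ell_j\ge\ell_1$ if $b=1$, and $\ell_j\le\ell_1$ if $b=0$. We use this inequality to call one of the actions $1$ and $j$ the *worse* and the other the *better*, even though their losses may be equal.

> **Step 2.** Pick $i\in[N]$ uniformly and let $j=\min\{i,m\}$. Starting from $p$, move all the probability of the worse of the actions $1$ and $j$ to the better one (nothing moves if $j=1$). Play an action from the resulting distribution.

The choice of $i$ is part of the sampling of the action. That is, $\hat p$ is the average of the $N$ distributions which Step 2 can produce.

### 4.2 Proof of Theorem 4.1.

All we need to know about the two steps is the following lemma, proved in Section 5.

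**Lemma 4.1.** *For any distribution $p$ and any loss vector $\ell$ allowed by the model, Steps 1 and 2 give $s\ge0$ and*

$$v\le\frac N\delta\,s+\frac{2D}{NK}.$$

If $0<\eta\le\delta/N$, the lemma gives $\eta v^t-s^t\le2D\eta/(NK)$ in every round. By Lemma 2.1,

$$R^T_{\mathcal A}\le\frac{\ln N}{\eta}+\frac{2DT}{NK}\,\eta .$$

For $D=0$, take $\eta=\delta/N$. For $D>0$, take $\eta=\sqrt{NK\ln N/(2DT)}$, which is at most $\delta/N$ by the condition on $T$. These choices give the two bounds of the theorem. $\square$

## 5 Proof of Lemma 4.1

When Step 2 picks $i$, both actions involved have index at most $i$, so both have probability at least $p_i$. Averaging over $i$, we get

$$s\ge\frac1N\sum_{i\in[N]}p_i\,\big|x_{\min\{i,m\}}\big|\ge0. \tag{5.2}$$

Call an action $i$ *covered* if $i\le m$ or $x_m\ne0$. Every covered action satisfies

$$\delta x_i^2\le\big|x_{\min\{i,m\}}\big| .$$

For $i\le m$ this holds because $\delta|x_i|\le1$, and for $i>m$ it holds because $\delta x_i^2\le\delta\le|x_m|$. By (5.2), the covered actions contribute at most $Ns/\delta$ to $v=\sum_ip_ix_i^2$.

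If some action is not covered, then $m<N$ and $x_m=0$. So none of the actions $2,\dots,m$ showed a disagreement, and Step 1 must have run out of budget before completing action $m+1$. Completing it would have taken $K$ queries for action $1$, at most $K/2$ for each of the actions $2,\dots,m$, and at most $K$ for action $m+1$. Hence $B+1\le(m+3)K/2$, which gives

$$(N-m)\frac K2\le(N+3)\frac K2-1-B\le D .$$

The uncovered actions are the $N-m$ lightest ones, so their total probability is at most $(N-m)/N\le2D/(NK)$. Since $x_i^2\le1$, they contribute at most $2D/(NK)$ to $v$. Adding the two contributions proves the lemma. $\square$
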